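# A Short Convergence Proof for the Efficient Lifelong Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner that never revisits its earlier decisions needs a guarantee that those decisions do no lasting harm. For the Efficient Lifelong Learning Algorithm (ELLA), Ruvolo & Eaton (2013) gave this guarantee in three parts: the shared basis moves by $O(1/T)$ per task, the surrogate, empirical, and expected costs have a common almost sure limit, and the basis approaches the stationary points of the expected cost. We give a short, self-contained proof of all three parts. It needs no Donsker theorem, quasi-martingale theorem, lemma on positive sequences, or Lipschitz analysis of the Lasso. Its only probabilistic tool is the convergence of $L^2$-bounded martingales. The original eigenvalue assumption is never used, and the first two parts hold even when sparse codes are not unique.

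## 1. Introduction

An agent that learns a long series of tasks cannot afford to refit every earlier model whenever a new task arrives. ELLA (Ruvolo & Eaton, 2013) avoids this cost by coding each task once in a shared basis and then freezing the code. The basis therefore minimizes a *surrogate* cost built from outdated codes. The main theorem on ELLA, Propositions 1–3 of that paper, says that this shortcut is asymptotically harmless.

The existing proof begins with the surrogate cost. Its drift depends on the difference between the empirical and expected costs, which must be bounded uniformly and at a sufficient rate. A second argument then shows that the surrogate becomes tight, and a third uses Lipschitz gradients to obtain stationarity.

In this paper, we begin with the *expected* cost. An exact identity shows that each update of the basis is a preconditioned stochastic gradient step, up to an error of order $1/T^2$. The expected cost therefore decreases apart from the terms of a convergent series, so it has a limit. The surrogate cost lies between two averages that both tend to this limit, and stationarity follows by passing to the limit in one inequality.

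## 2. Related Work

Ruvolo & Eaton adapted the analysis of online dictionary learning by Mairal et al. (2009; 2010), which combines empirical process theory with the quasi-martingale theorem of Fisk (1965). Mairal (2013) and Razaviyayn et al. (2016) streamlined this method and extended it to general majorizing surrogates. These are the simplest earlier arguments for such guarantees that we know of. Mendez et al. (2020) proved analogous guarantees for lifelong policy search, and Lyu (2022) obtained rates for general surrogates. From this line of work we borrow the one-step inequality behind Equation 8 and the idea of deducing stationarity from an upper bound that touches the cost.

The stochastic gradient viewpoint also has precedents. Equation 5 is a form of the classical recursive least squares identity, which Skretting & Engan (2010) used to learn dictionaries. Mairal et al. (2010, Section 3.5) note the link with second-order stochastic gradient descent for a modified problem whose codes do not depend on the dictionary, but their convergence proof takes the route described above. Similar interpretations are known for online $k$-means (Bottou & Bengio, 1995; So et al., 2022) and online EM (Sato, 2000). Our descent step is the standard one for such methods, in the spirit of Robbins & Siegmund (1971).

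Another approach applies stochastic approximation to the coefficients of the surrogate (Cappé & Moulines, 2009; Dieuleveut et al., 2025; Tran et al., 2026). Cappé & Moulines use the expected cost as a Lyapunov function, as we do. However, their Theorem 5 assumes that its critical values are nowhere dense, which is not among ELLA's hypotheses. Our contribution is to combine the descent step with the two-sided bound in Equation 8, which yields the whole theorem without such a hypothesis or a general convergence theory.

## 3. Approach

We first define ELLA's update and its three cost functions. We then prove the three guarantees, and close with two variations on the setting.

Matrices and vectors are set in bold, and a superscript $(t)$ marks a quantity belonging to task $t$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ on matrices are the Frobenius ones, and $\|\mathbf v\|_{\mathbf D}^2=\mathbf v^\top\mathbf D\mathbf v$. All derivatives are with respect to the basis $\mathbf L\in\mathbb R^{d\times k}$, so Hessians are symmetric operators on $\mathbb R^{d\times k}$.

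### 3.1. Task Model and Update for ELLA

A task is summarized by a pair $z=(\boldsymbol\theta,\mathbf D)$. Here $\boldsymbol\theta\in\mathbb R^d$ minimizes the task's training loss, and $\mathbf D\succeq0$ is half the Hessian of that loss at $\boldsymbol\theta$. For fixed $\lambda,\mu>0$, put

$$h(\mathbf L,\mathbf s,z)=\lambda\|\mathbf L\|^2+\mu\|\mathbf s\|_1+\|\boldsymbol\theta-\mathbf L\mathbf s\|_{\mathbf D}^2,\qquad f(\mathbf L,z)=\min_{\mathbf s\in\mathbb R^k}h(\mathbf L,\mathbf s,z).\tag{1}$$

Let $\alpha(\mathbf L,z)$ be the minimizing code. Ties, if any, are broken by least Euclidean norm, which is a Borel measurable rule.

Starting from any fixed $\mathbf L_0$, ELLA receives one new task $z^{(T)}$ at each step $T\ge1$ and sets

$$\mathbf s^{(T)}=\alpha(\mathbf L_{T-1},z^{(T)}),\qquad \mathbf L_T=\arg\min_{\mathbf L}\hat g_T(\mathbf L).\tag{2}$$

With $h_t(\mathbf L)=h(\mathbf L,\mathbf s^{(t)},z^{(t)})$, the surrogate, empirical, and expected costs are

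$$\hat g_T(\mathbf L)=\frac1T\sum_{t=1}^Th_t(\mathbf L),\qquad g_T(\mathbf L)=\frac1T\sum_{t=1}^Tf(\mathbf L,z^{(t)}),\qquad g(\mathbf L)=\mathbb E_z\,f(\mathbf L,z).\tag{3}$$

By construction, $\hat g_T\ge g_T$ and $h_t(\mathbf L_{t-1})=f(\mathbf L_{t-1},z^{(t)})$.

This is the setting of Section 3.6 of Ruvolo & Eaton, with the loss normalized as in their Equations 3–6. Their displayed definition of $g$ omits the term $\lambda\|\mathbf L\|^2$. The term is intended: their Lemma 1(B) includes a contribution from it, and without it Proposition 2(C) could hold only when $\mathbf L_T\to\mathbf 0$.

### 3.2. Convergence Guarantees

We prove three results, numbered as in the original paper:

1. The basis changes by $O(1/T)$ at step $T$.
2. The three costs at $\mathbf L_T$ converge almost surely (a.s.) to the same limit.
3. The basis approaches the stationary points of $g$ a.s.

The assumptions are:

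**A.** The tasks $z^{(t)}$ are i.i.d., and their distribution has compact support $\mathcal Z$.

**B.** For each $\mathbf L$, the minimizing code in Equation 1 is unique for almost every $z$.

Assumption A is the original one and is in force throughout. Assumption B keeps only the uniqueness part of the original assumption and drops its eigenvalue bound. We invoke it only where stated.

We use one textbook fact (Williams, 1991, Chapter 12).

**Fact:** If $\xi_1,\xi_2,\ldots$ are uniformly bounded martingale differences, then a.s. $\sum_t\xi_t/t$ converges and $\frac1T\sum_{t\le T}\xi_t\to0$.

The first claim holds because the partial sums form a martingale bounded in $L^2$, and the second follows by Kronecker's lemma. The strong law of large numbers for bounded i.i.d. variables is a special case.

**Uniform Bounds:** Let $b=\max_{\mathcal Z}\|\boldsymbol\theta\|_{\mathbf D}^2$. Comparison with $\mathbf s=\mathbf 0$ shows that every minimizing code lies in $\mathcal S=\{\mathbf s:\mu\|\mathbf s\|_1\le b\}$. Likewise, $\hat g_T(\mathbf L_T)\le\hat g_T(\mathbf 0)$ gives $\lambda\|\mathbf L_T\|^2\le b$ for $T\ge1$. So all iterates and their limit points lie in the interior of a fixed closed ball $\mathcal K$.

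The function $h$ is quadratic in $\mathbf L$, so its Hessian does not depend on $\mathbf L$. By compactness, there is a constant $C$ such that on $\mathcal K\times\mathcal S\times\mathcal Z$,

$$0\le h\le C,\qquad\|\nabla h\|\le C,\qquad 2\lambda\mathbf I\preceq\nabla^2h\preceq C\mathbf I.\tag{4}$$

Minima and averages of $C$-Lipschitz functions are $C$-Lipschitz, so $g_T$ and $g$ are $C$-Lipschitz on $\mathcal K$. The Hessian $\mathbf H_T$ of $\hat g_T$ is determined by the first $T$ tasks and satisfies $2\lambda\mathbf I\preceq\mathbf H_T\preceq C\mathbf I$. All implied constants in this subsection are deterministic.

**Proposition 1:** $\mathbf L_{T+1}-\mathbf L_T=O(1/T)$.

**Proof:** The quadratic $\hat g_T$ is minimized at $\mathbf L_T$, so $\nabla\hat g_T(\mathbf L)=\mathbf H_T(\mathbf L-\mathbf L_T)$. The gradient of $(T+1)\hat g_{T+1}=T\hat g_T+h_{T+1}$ vanishes at $\mathbf L_{T+1}$, which gives

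$$\mathbf L_{T+1}-\mathbf L_T=-\frac1T\,\mathbf H_T^{-1}\nabla h_{T+1}(\mathbf L_{T+1}).\tag{5}$$

By Equation 4, the right side has norm at most $C/(2\lambda T)$. ■

For the remaining propositions we need the gradient with the code held fixed, and its mean:

$$\mathbf G(\mathbf L,z)=\nabla h(\mathbf L,\mathbf s,z)\big|_{\mathbf s=\alpha(\mathbf L,z)},\qquad\bar{\mathbf G}(\mathbf L)=\mathbb E_z\,\mathbf G(\mathbf L,z).\tag{6}$$

The next lemma collects three standard observations. Part B is an elementary case of the envelope theorem of Danskin (1967).

**Lemma 1:**

A. For all $\mathbf L$ and $\mathbf M$, $\;g(\mathbf M)\le g(\mathbf L)+\langle\bar{\mathbf G}(\mathbf L),\mathbf M-\mathbf L\rangle+C\|\mathbf M-\mathbf L\|^2$.

B. If the minimizing code at $\mathbf L$ is unique for almost every $z$, then $g$ is differentiable at $\mathbf L$.

C. $\sup_{\mathcal K}|g_T-g|\to0$ a.s.

**Proof:** (A) We have $f(\mathbf M,z)\le h(\mathbf M,\alpha(\mathbf L,z),z)$. Expand this quadratic in $\mathbf M$ around $\mathbf L$, bound its Hessian by Equation 4, and take expectations.

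(B) As $\mathbf M\to\mathbf L$, the codes $\alpha(\mathbf M,z)\in\mathcal S$ can accumulate only at minimizers of $h(\mathbf L,\cdot,z)$, because $h$ is continuous. So they tend to $\alpha(\mathbf L,z)$ for almost every $z$, and $\bar{\mathbf G}(\mathbf M)\to\bar{\mathbf G}(\mathbf L)$ by bounded convergence. Part A, applied as stated and with $\mathbf L$ and $\mathbf M$ exchanged, now gives

$$g(\mathbf M)-g(\mathbf L)=\langle\bar{\mathbf G}(\mathbf L),\mathbf M-\mathbf L\rangle+o(\|\mathbf M-\mathbf L\|).$$

(C) Apply the strong law at each point of a finite $(1/n)$-net of $\mathcal K$. Since $g_T$ and $g$ are $C$-Lipschitz, $\limsup_T\sup_{\mathcal K}|g_T-g|\le2C/n$ a.s. for every positive integer $n$. ■

**Proposition 2:** Almost surely,

A. $\hat g_T(\mathbf L_T)$ converges;

B. $\hat g_T(\mathbf L_T)-g_T(\mathbf L_T)\to0$;

C. $\hat g_T(\mathbf L_T)-g(\mathbf L_T)\to0$;

D. $g(\mathbf L_T)$ converges.

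**Proof:** We start with Part D. By Proposition 1 and the Hessian bound,

$$\nabla h_{T+1}(\mathbf L_{T+1})=\nabla h_{T+1}(\mathbf L_T)+O(1/T)=\mathbf G(\mathbf L_T,z^{(T+1)})+O(1/T).$$

Write $\bar{\mathbf G}_T=\bar{\mathbf G}(\mathbf L_T)$. Substituting Equation 5 into Lemma 1(A) then gives, for a constant $c$,

$$g(\mathbf L_{T+1})\le g(\mathbf L_T)-\frac1T\langle\bar{\mathbf G}_T,\mathbf H_T^{-1}\bar{\mathbf G}_T\rangle+\frac{\xi_T}T+\frac c{T^2},\tag{7}$$

where

$$\xi_T=\big\langle\bar{\mathbf G}_T,\;\mathbf H_T^{-1}\big(\bar{\mathbf G}_T-\mathbf G(\mathbf L_T,z^{(T+1)})\big)\big\rangle.$$

Both $\mathbf L_T$ and $\mathbf H_T$ are determined by the first $T$ tasks, and $z^{(T+1)}$ is independent of those tasks. So the $\xi_T$ are uniformly bounded martingale differences. By the Fact, the tails $r_T=\sum_{t\ge T}(\xi_t/t+c/t^2)$ a.s. exist and tend to zero. The inner product in Equation 7 is nonnegative, so $g(\mathbf L_T)+r_T$ is nonincreasing. It is also bounded below. Hence $g(\mathbf L_T)$ converges a.s. to a limit $g_\infty$.

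For the other parts, the minimality of $\mathbf L_t$ gives (with $\hat g_0=0$)

$$t\,\hat g_t(\mathbf L_t)\le t\,\hat g_t(\mathbf L_{t-1})=(t-1)\,\hat g_{t-1}(\mathbf L_{t-1})+f(\mathbf L_{t-1},z^{(t)}).$$

Summing over $t$ and recalling that $g_T\le\hat g_T$, we obtain

$$g_T(\mathbf L_T)\;\le\;\hat g_T(\mathbf L_T)\;\le\;\frac1T\sum_{t=1}^Tf(\mathbf L_{t-1},z^{(t)}).\tag{8}$$

The left side tends to $g_\infty$ a.s. by Lemma 1(C). The terms $f(\mathbf L_{t-1},z^{(t)})-g(\mathbf L_{t-1})$ are uniformly bounded martingale differences. By the Fact, the right side is therefore a.s. $\frac1T\sum_{t\le T}g(\mathbf L_{t-1})+o(1)$, which also tends to $g_\infty$. All three costs thus converge to $g_\infty$. ■

**Proposition 3:** Under Assumption B, the distance from $\mathbf L_T$ to $\{\mathbf L:\nabla g(\mathbf L)=\mathbf 0\}$ tends to zero a.s.

**Proof:** Fix an outcome on which the conclusions of Lemma 1(C) and Proposition 2 hold. The iterates are bounded, so it suffices to show that every limit point $\mathbf L_*$ is stationary. Since $\nabla\hat g_T(\mathbf L_T)=\mathbf 0$ and $\mathbf H_T\preceq C\mathbf I$,

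$$g_T(\mathbf M)\le\hat g_T(\mathbf M)\le\hat g_T(\mathbf L_T)+C\|\mathbf M-\mathbf L_T\|^2.$$

Let $T\to\infty$ along a subsequence with $\mathbf L_T\to\mathbf L_*$. Lemma 1(C), Proposition 2(C), and the continuity of $g$ give

$$g(\mathbf M)\le g(\mathbf L_*)+C\|\mathbf M-\mathbf L_*\|^2\qquad\text{for all }\mathbf M\in\mathcal K.\tag{9}$$

The point $\mathbf L_*$ is interior to $\mathcal K$, and $g$ is differentiable there by Lemma 1(B). Taking $\mathbf M=\mathbf L_*+\epsilon\nabla g(\mathbf L_*)$ and letting $\epsilon\downarrow0$ shows that $\nabla g(\mathbf L_*)=\mathbf 0$. ■

This completes the proof of the theorem.

### 3.3. Non-Unique Codes and Unused Components

**Non-Unique Codes:** The proof uses uniqueness only at limit points, and only to ensure that $\nabla g$ exists there. This matters because uniqueness at *every* basis is very restrictive. If $k\ge2$ and $\mathbf D\boldsymbol\theta\ne\mathbf 0$, a basis whose columns all equal the same large multiple of $\boldsymbol\theta$ has many minimizing codes.

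Equation 9 holds under Assumption A alone. For every direction $\mathbf V$, it implies

$$\limsup_{\mathbf M\to\mathbf L_*,\;\epsilon\downarrow0}\frac{g(\mathbf M+\epsilon\mathbf V)-g(\mathbf M)}\epsilon\;\ge\;\limsup_{\epsilon\downarrow0}\frac{g(\mathbf L_*)-g(\mathbf L_*-\epsilon\mathbf V)}\epsilon\;\ge\;0.$$

This is stationarity in the sense of Clarke (1983). With that definition, all three propositions hold without Assumption B.

**Unused Components:** Algorithm 1 of Ruvolo & Eaton reinitializes all-zero columns of the basis before coding a task. Their proof sketches do not treat this step. Suppose that the new columns are chosen independently of future tasks. Then our conclusions hold a.s. on the event that reinitialization alters only finitely many codes.

Indeed, the codes still lie in $\mathcal S$, so Equations 4 and 5 are unchanged. The two martingale difference sequences are defined through $\mathbf G$ and $f$, so they remain martingale differences once past reinitializations are included in the history. On the stated event, Equation 7 holds for all large $T$, and the right side of Equation 8 gains a term that tends to zero. The rest of the proof is identical.

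The event is certain if only never-used columns are reinitialized. On codes that vanish in the reinitialized coordinates, the two coding objectives differ by a constant, and every minimizer for the unmodified basis is such a code. An altered code must therefore use some column for the first time, which can happen at most $k$ times. We make no claim about runs in which previously used columns cancel to exactly zero infinitely often.

## 4. Evaluation

Table 1 compares the proof with two others: the original, as outlined in Section 3.6 of Ruvolo & Eaton, and the streamlined argument of Mairal (2013, Propositions 3.3 and 3.4).

*Table 1. The tools used at each stage of the three proofs.*

| Stage | Ruvolo & Eaton (2013) | Mairal (2013) | This paper |
|---|---|---|---|
| Control of $g_T-g$ | Corollary of Donsker's theorem | Uniform rate from empirical process theory | Strong law on a finite net, with no rate |
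| A cost converges | Quasi-martingale theorem | Quasi-martingale theorem | Monotonicity up to a convergent series |
| The surrogate becomes tight | Lemma on positive sequences | Weighted summability, an increment bound, and a lemma on sequences | Equation 8 |
| Regularity | Perturbation theorem and Lipschitz continuity of the codes | Surrogate errors assumed to have Lipschitz gradients | Differentiability at limit points, proved directly |
| Stationarity | Lipschitz gradients of $\hat g_T$ and $g$ | Extraction of a limiting surrogate | Equation 9 |

The savings come from the structure of ELLA. Its surrogate is quadratic and is minimized without constraints, so Equation 5 is exact and its preconditioner is known before the next task arrives. The longer arguments of Mairal et al. (2010) and Mairal (2013) also cover constrained dictionaries, which are outside ELLA's theorem and are not covered here.

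## 5. Conclusion

We have proved ELLA's three convergence guarantees under weaker assumptions than the original ones, using one identity for the update, one descent inequality, and one two-sided bound. The simplification comes from proving first that the expected cost converges. After that step, laws of large numbers without rates are enough. Whether the same order of argument also shortens the analysis of constrained dictionary learning is a question for future work.
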